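\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ov}{\mathscr{O}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\disteq}{\stackrel{d}{=}}
\newcommand{\distconv}{\xrightarrow[N\to\infty]{d}}

\title{\textsc{The Quaternionic Ginibre Overlap at Zero, by Invariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dubach's theorem on the quaternionic Ginibre ensemble (QGE) of size $N\ge 2$: the diagonal overlap of an eigenvalue conditioned to be zero is the inverse of a $\mathrm{Beta}(4,2N-2)$ variable, and after division by $2N$ it converges in law to the inverse of a $\mathrm{Gamma}(4)$ variable. The proof starts from the Gaussian entries. It uses unitary invariance and the volume of a ball in $\R^4$, and needs no eigenvalue density, Schur form or Pfaffian.

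Separately, starting from the joint eigenvalue density with any radial weight, we derive the independence of the radii and of the $M$-th powers, $M>2N$, from one polynomial identity. The statement for $M=2N$, included in the original preprint, is shown to be false.
\end{abstract}

\tableofcontents

\section{Introduction}

Of the three Gaussian ensembles introduced by Ginibre \cite{Ginibre}, the complex one was the first whose eigenvectors were understood. The law of its diagonal overlaps was found by Bourgade and Dubach \cite{BD} and by Fyodorov \cite{Fyodorov}, who also treated real eigenvalues of real matrices. Dubach \cite{Dubach} then obtained the quaternionic law at the origin, as the last step in a chain of results on eigenvalues and eigenvectors. This note reaches that theorem directly.

\subsection{Quaternionic matrices and overlaps}

We write $\HH=\C\oplus\C j$, with $jz=\bar z j$ for $z\in\C$. Scalars act on columns from the right and on rows from the left. In particular $\HH^N$ is a complex vector space of dimension $2N$, on which a matrix $G\in\mathscr{M}_N(\HH)$ acts linearly. This linear map is the \emph{complex form} of $G$. If $GR=R\la$ with $\la\in\C$, then $G(Rj)=(Rj)\bar\la$, so its eigenvalues form $N$ pairs $\la_k,\bar\la_k$.

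Suppose that these $2N$ numbers are distinct. Then $G=P\,\mathrm{Diag}(\la_1,\dots,\la_N)P^{-1}$, where the columns $R_k$ of $P$ and the rows $L_k$ of $P^{-1}$ satisfy
\[
GR_k=R_k\la_k,\qquad L_kG=\la_kL_k,\qquad L_kR_k=1.
\]
With $r_k=R_k/\|R_k\|$ and $\ell_k=L_k/\|L_k\|$, the \emph{diagonal overlap} of $\la_k$ is
\begin{equation}\label{overlap}
\Ov_{k,k}=\|L_k\|^2\|R_k\|^2=|\ell_kr_k|^{-2}.
\end{equation}
This is also the usual overlap of $\la_k$, or of $\bar\la_k$, in the complex form. Indeed, the complex form of $P$ diagonalizes that of $G$, and each quaternionic row or column is represented by two complex ones with the same norm as itself.

\subsection{The ensemble and the conditioning}

A standard quaternionic Gaussian has density $\pi^{-2}e^{-|q|^2}$ on $\HH\simeq\R^4$. A QGE matrix $G$ has independent entries with this law, so $UGV\disteq G$ for all quaternionic unitary $U,V$. Its $2N$ eigenvalues are almost surely distinct, because their discriminant is a polynomial in the real coordinates of $G$ that does not vanish at $\mathrm{Diag}(i,2i,\dots,Ni)$. We order the pairs, and choose $\la_k$ within each pair, uniformly at random. Eigenvalues are unscaled throughout.

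We write $\gamma_s$ and $\beta_{s,t}$ for gamma and beta variables, and recall that $\beta_{s,t}\disteq\gamma_s/(\gamma_s+\gamma'_t)$ with $\gamma_s,\gamma'_t$ independent. The squared modulus of a standard quaternionic Gaussian is a $\gamma_2$ variable. Hence the squared modulus of one coordinate of a uniform unit vector of $\HH^N$ is a $\beta_{2,2N-2}$ variable.

The law of $\Ov_{1,1}$ \emph{conditionally on $\{\la_1=0\}$} means the weak limit of its law given $\{|\la_1|<\eps\}$, as $\eps\to0$ with $N$ fixed. We prove that this limit exists. In \cite{Dubach} one sets $\la_1=0$ in an explicit conditional law instead. That law is continuous in $\la_1$, so the two conventions agree (see the Appendix).

\subsection{Earlier proofs and the present ones}

The main result, Theorem \ref{main}, says that for $N\ge2$ and conditionally on $\{\la_1=0\}$,
\[
\Ov_{1,1}\disteq\beta_{4,2N-2}^{-1},\qquad\text{and hence}\qquad\frac1{2N}\Ov_{1,1}\distconv\gamma_4^{-1}.
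\]
The table compares the tools used in \cite{Dubach} with those used here. Theorem numbers and corrections refer to the November 2018 version of that paper.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{3cm}|p{6.1cm}|p{5.1cm}|}
\hline
 & In \cite{Dubach} & In this note\\
\hline
Law and limit of the overlap at $0$
& Theorem 3.5: eigenvalue density, De Bruijn's formula, Pfaffians, conditional law of the radii, law of the Schur form, eigenvector recursion, product of beta variables
& Theorem \ref{main}: unitary invariance, the identity (\ref{key}), bounded convergence\\
\hline
Radii and high powers
& Theorems 2.6 and 2.8: eigenvalue density, De Bruijn's formula, Pfaffians, identification of a law from product statistics
& Theorem \ref{powers} (powers $M>2N$): eigenvalue density, an average over roots of unity\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item The proof of Theorem \ref{main} fills Subsection \ref{mainsection} and depends only on the definitions above. Removing one Gaussian coordinate $\xi\in\HH$ makes $G$ singular. The squared modulus $B$ of the product of its left and right unit null vectors is a $\beta_{2,2N-2}$ variable. The values of $\xi$ that keep an eigenvalue within $\eps$ of zero asymptotically fill a ball of radius proportional to $\eps\sqrt B$. The conditioning therefore weights $B$ by $B^2$, which turns the parameter $2$ into $4$.

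The finite-$N$ law is printed as $\beta_{4,2N}^{-1}$ in \cite{Dubach}. This is a slip: the product of independent variables $\prod_{k=2}^N\beta_{2k,2}$ obtained there has law $\beta_{4,2N-2}$. The limit is unaffected.

\item We know of no earlier proof of this law other than Dubach's, which adapts \cite{BD}. Mean quaternionic overlaps were studied by Akemann, F\"orster and Kieburg \cite{AFK} and by Akemann, Byun and Noda \cite{ABN}, who rederive the mean at the origin with skew-orthogonal polynomials. These works start from the Schur form, and \cite{Fyodorov} starts from a partial Schur form.

Our ingredients have their own history. Isolating the component of one row normal to the others, and using that a uniform direction has a sizeable coordinate with fixed probability, are devices from the study of the least singular value; see Sankar, Spielman and Teng \cite{SST}. The identity (\ref{key}) is an exact form of first-order eigenvalue perturbation. A related use of small volumes, to bound mean overlaps through the area of the pseudospectrum, is due to Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}.

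\item Section \ref{eigenvalues} treats the eigenvalue theorems of \cite{Dubach} and is not used for the main result. The theorem on radii is Rider's \cite{Rider}. The method is a small variation on classical ones: the Vandermonde expansion behind the results of Kostlan \cite{Kostlan}, Mehta \cite[Chapter 15]{Mehta} and Rider, and the frequency count used for high powers by Rains \cite{Rains} and by Hough, Krishnapur, Peres and Vir\'ag \cite{HKPV}. The range $M\ge2N$ stated in \cite{Dubach} has to be replaced by $M>2N$, by Proposition \ref{sharp}.
\end{itemize}

\section{Eigenvalues of QGE}\label{eigenvalues}

Set
\[
D(z_1,\dots,z_N)=\prod_{k<m}|z_k-z_m|^2\prod_{k\le m}|z_k-\bar z_m|^2 .
\]
Let $\nu$ be a rotation-invariant $\sigma$-finite measure on $\C$ such that $0<C_N:=\int D\,\dd\nu^{N}<\infty$. In this section $(\la_1,\dots,\la_N)$ has law $C_N^{-1}D\,\dd\nu^N$. Ginibre \cite{Ginibre} showed that QGE is the case where $\nu$ is the standard complex Gaussian measure $\mu$, of density $\pi^{-1}e^{-|z|^2}$. The general potentials of \cite[Section 2.4]{Dubach} are other choices of $\nu$.

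\subsection{An average over roots of unity}

\begin{lemma}\label{average}
Let $M>2N$ be an integer, and let $\omega_1,\dots,\omega_N$ be independent uniform $M$-th roots of unity. Then
\[
\E\,D(\omega_1z_1,\dots,\omega_Nz_N)=2^N\sum_{\tau\in\mathfrak S_N}\prod_{k=1}^N|z_k|^{4\tau(k)-2}.
\]
\end{lemma}

\begin{proof}
$D$ is the Vandermonde determinant of $(z_1,\bar z_1,\dots,z_N,\bar z_N)$ times $\prod_k(z_k-\bar z_k)$. Thus
\begin{equation}\label{expansion}
D=\sum_\sigma\mathrm{sgn}(\sigma)\prod_{k=1}^Nz_k^{p_k}\bar z_k^{q_k}(z_k-\bar z_k),
\end{equation}
where $\sigma=(p_1,q_1,\dots,p_N,q_N)$ runs over the orderings of $0,\dots,2N-1$. The two monomials of $z^p\bar z^q(z-\bar z)$ have angular frequencies $p-q\pm1$, of modulus at most $2N<M$. So this factor averages to $|z|^{2q}$ if $q=p+1$, to $-|z|^{2p}$ if $p=q+1$, and to $0$ otherwise.

The only partition of $\{0,\dots,2N-1\}$ into pairs of consecutive integers is $\{0,1\},\{2,3\},\dots$ A surviving term therefore has $\{p_k,q_k\}=\{2\tau(k)-2,2\tau(k)-1\}$ for some $\tau\in\mathfrak S_N$. Permuting whole pairs preserves $\mathrm{sgn}(\sigma)$, while reversing a pair changes both $\mathrm{sgn}(\sigma)$ and the sign of its factor. Hence the $2^N$ terms attached to $\tau$ all equal $\prod_k|z_k|^{4\tau(k)-2}$.
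\end{proof}

\subsection{Radii and high powers}

\begin{theorem}[Rider, Dubach]\label{powers}
Let $Z_1,\dots,Z_N$ be independent, the law of $Z_m$ being proportional to $|z|^{4m-2}\dd\nu(z)$, and let $\tau$ be an independent uniform permutation. For every integer $M>2N$,
\[
(\la_k^M)_{k=1}^N\disteq(Z_{\tau(k)}^M)_{k=1}^N,\qquad\text{and in particular}\qquad\{|\la_k|^2\}_{k=1}^N\disteq\{|Z_m|^2\}_{m=1}^N .
\]
For QGE, $|Z_m|^2\disteq\gamma_{2m}$ and $Z_m^M\disteq\gamma_{2m}^{M/2}e^{i\theta}$, with $\theta$ an independent uniform angle.
\end{theorem}

\begin{proof}
For measurable $F\ge0$, the substitution $z_k\mapsto\omega_kz_k$ preserves both $\nu^N$ and $F(z_1^M,\dots,z_N^M)$. So Lemma \ref{average} gives
\[
\int F(z_1^M,\dots,z_N^M)\,D\,\dd\nu^N=2^N\sum_\tau\int F(z_1^M,\dots,z_N^M)\prod_k|z_k|^{4\tau(k)-2}\,\dd\nu^N .
\]
Taking $F=1$ yields $C_N=2^NN!\prod_m\int|z|^{4m-2}\dd\nu$, so the laws of the $Z_m$ are well defined. Dividing by $C_N$ proves the first identity, and taking moduli proves the second. The Gaussian case follows in polar coordinates.
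\end{proof}

\begin{proposition}[Failure at $M=2N$]\label{sharp}
For QGE, $\E\sum_k(\la_k^{2N}+\bar\la_k^{2N})=-2^NN!$. The same sum for the $Z_m$ has mean zero, so the identity for powers fails at $M=2N$, even for the unordered sets completed by their conjugates.
\end{proposition}

\begin{proof}
Multiply (\ref{expansion}) by $z_1^{2N}$ and integrate against $\mu^N$. The first factor vanishes unless $(p_1,q_1)=(0,2N-1)$, in which case it gives $-(2N)!$. The remaining pairs must be $\{2m-1,2m\}$ for $1\le m<N$. The ordering $(0,2N-1,1,2,\dots,2N-2)$ is even, and the $2^{N-1}(N-1)!$ surviving terms are equal, as before. Therefore
\[
\E\,\la_1^{2N}=-\frac{2^{N-1}(N-1)!\prod_{m=1}^N(2m)!}{2^NN!\prod_{m=1}^N(2m-1)!}=-2^{N-1}(N-1)! .
\]
The claim follows by exchangeability.
\end{proof}

\section{Eigenvectors of QGE}

\subsection{The diagonal overlap at zero}\label{mainsection}

\begin{theorem}[Dubach]\label{main}
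Let $G$ be a QGE matrix of size $N\ge2$. Conditionally on $\{\la_1=0\}$,
\[
\Ov_{1,1}\disteq\beta_{4,2N-2}^{-1},\qquad\text{and}\qquad\frac1{2N}\Ov_{1,1}\distconv\gamma_4^{-1}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: removing one coordinate.}
The last $N-1$ rows of $G$ are almost surely linearly independent. Let $r$ be a unit column that they annihilate, chosen as a measurable function of these rows. Then $Gr=e_1\xi$ for some $\xi\in\HH$, and
\[
G=G_0+e_1\xi r^*,\qquad G_0:=G(I-rr^*).
\]
Given the last $N-1$ rows, the first row has independent standard Gaussian coordinates in an orthonormal basis beginning with $r^*$. The first coordinate is $\xi$, and $G_0$ involves only the others. So $\xi$ is a standard Gaussian independent of $(G_0,r)$.

The matrix $G_0$ has the same last $N-1$ rows as $G$, and its kernel is $r\HH$. Since these rows are linearly independent, there is a unique unit row $\ell$ with $\ell G_0=0$ and $a:=\ell e_1>0$. Put $B=|\ell r|^2$.

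Replacing $G$ by $GU$, with $U$ unitary, changes $r\HH$ into $U^*r\HH$ and $G_0$ into $G_0U$, and leaves $\ell$ unchanged. Taking $U$ Haar distributed and independent of $G$, we conclude that
\begin{equation}\label{Blaw}
B\text{ is independent of }\ell,\qquad B\disteq\beta_{2,2N-2}.
\end{equation}

\emph{Step 2: the small eigenvalue.}
Let $a_k=|\ell_ke_1|$. Multiplying $Gr=e_1\xi$ on the left by $\ell_k$ gives
\begin{equation}\label{key}
|\la_k|\,|\ell_kr|=a_k\,|\xi| .
\end{equation}
Fix $(G_0,r)$ with $B>0$, fix $t\in\HH$, and let $\xi=\eps t$ with $\eps\to0$. The row $\ell$ annihilates the image of $G_0$ but not $r$, so the kernel of $G_0$ meets its image trivially. Zero is thus an eigenvalue of algebraic multiplicity exactly two of the complex form of $G_0$. By continuity of the spectrum, one pair $\la_k,\bar\la_k$ tends to zero and the others stay away from it.

Limit points of the unit eigenvectors $\ell_k,r_k$ of this pair are null vectors of $G_0$, so they equal $\ell,r$ up to unit scalars. By (\ref{overlap}) and (\ref{key}),
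\begin{equation}\label{limits}
\Ov_{k,k}\to\frac1B,\qquad a_k\to a,\qquad\frac{|\la_k|}{\eps}\to\frac{a|t|}{\sqrt B}.
\end{equation}

\emph{Step 3: the volume of a ball.}
Let $f$ be bounded and continuous, let $h(x)=\max(2x-1,0)$, and define
\[
F_\eps(G)=\sum_{k=1}^Nf(\Ov_{k,k})\,h(a_k)\,\one_{|\la_k|<\eps},
\]
which does not depend on the labelling. The cutoff $h$ only multiplies the mean by a constant. Indeed, replacing $G$ by $U^*GU$ preserves eigenvalues and overlaps and changes $\ell_k$ into $\ell_kU$. So $a_k$ is independent of $(\la_k,\Ov_{k,k})$, with $a_k^2\disteq\beta_{2,2N-2}$, and
\begin{equation}\label{first}
\E F_\eps(G)=c\;\E\big[f(\Ov_{1,1})\one_{|\la_1|<\eps}\big],\qquad c=N\,\E h(a_1)>0 .
\end{equation}

On the other hand, (\ref{key}) shows that $F_\eps(G)=0$ unless $|\xi|<2\eps$. Integrating over $\xi=\eps t$ gives
\[
\eps^{-4}\,\E F_\eps(G)=\frac1{\pi^2}\,\E\int_{|t|<2}F_\eps(G_0+\eps e_1tr^*)\,e^{-\eps^2|t|^2}\,\dd t .
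\]
Let $\eps\to0$ along any sequence. For almost every $(G_0,r,t)$, all the perturbed matrices have distinct eigenvalues, and by (\ref{limits}) the integrand tends to $f(1/B)\,h(a)\,\one_{|t|<\sqrt B/a}$. The integrand is bounded by $N\|f\|_\infty$. When $h(a)>0$, the ball $\{|t|<\sqrt B/a\}$ lies in $\{|t|<2\}$, and its volume is $\pi^2B^2/(2a^4)$. Bounded convergence and (\ref{Blaw}) yield
\begin{equation}\label{second}
\eps^{-4}\,\E F_\eps(G)\longrightarrow c'\;\E\big[B^2f(1/B)\big],\qquad c'=\tfrac12\,\E\big[a^{-4}h(a)\big].
\end{equation}
Here $c'\le8$. Also $c'>0$, because $a\to1$ when the first row of $G$ tends to zero with the others fixed.

Combining (\ref{first}) with (\ref{second}), and dividing by the case $f=1$, we obtain
\[
\E\big[f(\Ov_{1,1})\ \big|\ |\la_1|<\eps\big]\xrightarrow[\eps\to0]{}\frac{\E[B^2f(1/B)]}{\E[B^2]} .
\]
The density of $B$ is proportional to $x(1-x)^{2N-3}$. Multiplied by $x^2$ and normalized, it becomes that of $\beta_{4,2N-2}$, which proves the first claim. The second follows from $\beta_{4,2N-2}^{-1}\disteq1+\gamma'_{2N-2}/\gamma_4$ and the law of large numbers.
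\end{proof}

\subsection{The real and complex cases}

The same proof applies over $\R$ and $\C$. Over $\R$ one sums over real eigenvalues only, normalizes by their expected number in $(-\eps,\eps)$, and notes in Step 2 that a simple real eigenvalue stays real under small real perturbations.

Let $d\in\{1,2,4\}$ be the real dimension of the scalars. Then $B\disteq\beta_{d/2,\,d(N-1)/2}$, and the ball of Step 3 has volume proportional to $B^{d/2}$. At the origin, therefore,
\[
\Ov_{1,1}^{-1}\disteq\beta_{d,\,d(N-1)/2},\qquad N\Ov_{1,1}^{-1}\distconv\tfrac2d\,\gamma_d .
\]
This gives a common explanation for the limits $2\gamma_1$, $\gamma_2$ and $\frac12\gamma_4$ of \cite{Fyodorov,BD,Dubach}.

\appendix
\section{Appendix -- Conditioning on the whole spectrum}

Nothing in this appendix is used in the proofs above. We recall Dubach's product formula \cite[Theorem 3.4]{Dubach} in order to compare the two meanings of $\{\la_1=0\}$. The argument is Dubach's recursion, which becomes a single equation in quaternionic notation.

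It rests on the classical law of the Schur form (see \cite{Ipsen}). A QGE matrix is unitarily conjugate to an upper-triangular matrix $T$ with diagonal $(\la_1,\dots,\la_N)$, whose entries above the diagonal are independent standard quaternionic Gaussians, independent of the diagonal.

\begin{proposition}[Dubach]
For QGE, conditionally on $\la_1,\dots,\la_N$,
\begin{equation}\label{product}
\Ov_{1,1}\disteq\prod_{k=2}^N\left(1+\frac{|X_k|^2}{|\la_1-\la_k|^2}+\frac{|Y_k|^2}{|\la_1-\bar\la_k|^2}\right),
\end{equation}
where the $X_k,Y_k$ are independent standard complex Gaussians.
\end{proposition}

\begin{proof}
For $T$ we have $R_1=e_1$ and $L_1=(x_1,\dots,x_N)$ with $x_1=1$. Put $S_k=\sum_{m\le k}|x_m|^2$, so that $S_1=1$ and $S_N=\Ov_{1,1}$. With $x_k=u_k+v_kj$, the equation $L_1T=\la_1L_1$ reads
\[
(\la_1-\la_k)u_k+(\la_1-\bar\la_k)v_kj=\sum_{m<k}x_mT_{m,k}=:\sqrt{S_{k-1}}\,(X_k+Y_kj).
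\]
Given the diagonal and the first $k-1$ columns, $X_k+Y_kj$ is a standard Gaussian. Solving for $u_k,v_k$ shows that $S_k/S_{k-1}$ is the factor of index $k$ in (\ref{product}).
\end{proof}

Given $\la_1=z$, the other eigenvalues have a density with respect to $\mu^{N-1}$ proportional to
\[
D(\la_2,\dots,\la_N)\prod_{k\ge2}|z-\la_k|^2|z-\bar\la_k|^2 .
\]
For bounded continuous $f$, this density and (\ref{product}) define a version of $z\mapsto\E[f(\Ov_{1,1})\mid\la_1=z]$, which is continuous by dominated convergence. The conditioning of \cite{Dubach} takes its value at $z=0$. Ours takes the limit of its averages over $\{|z|<\eps\}$ under the law of $\la_1$, which is the same number.

\end{document}
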